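\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{Why is muted gossip both fast and private?\\
A short proof of the privacy--speed trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In muted gossip, a node that forwards a rumor stays active with probability $s$, and otherwise waits until it hears the rumor again. Bellet, Guerraoui and Hendrikx showed that on the complete graph this protocol hides its source almost optimally when $s$ is small, and yet spreads in $\mathcal{O}(\log(n)/s)$ rounds. Their proof of speed tracks the process through three phases with concentration inequalities. Are the phases needed? We show that they are not. Count the active nodes together with the messages in transit, and take the reciprocal. Two one-line estimates on this quantity and Markov's inequality give their theorem with its original constant, for every $n$ and every $s>0$, with failure probability at most $2/n$. The privacy bound follows by exchanging the names of two nodes during an initial part of the execution. We also treat the cases $s=0$ and $s=1$, and correct the claimed universal limit on differential privacy by a term of at most $1/n$.
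\end{abstract}

\section{Introduction}

A \emph{gossip protocol} disseminates a rumor by letting informed nodes call random peers \cite{FG,Pittel}. The random calls make the rumor travel quickly. They can also conceal where it came from, since a node that is called cannot tell an author from a relay.

Bellet, Guerraoui and Hendrikx \cite{BGH} measured this concealment with differential privacy. They consider $n$ fully connected nodes, of which a fraction $q$ report to an adversary, and a protocol in which a node remains active with probability $s$ after each call. Their main result is that privacy and speed are compatible. For $0<s<1$, the protocol is $(0,\delta)$-differentially private with $\delta=q/(1-s(1-q))$, and no observation identifies the source with certainty \cite[Theorems 7 and 8]{BGH}. Moreover, for fixed $s>0$ and $C\ge1$, its synchronous version sends $Cn\log n$ messages within $6C\log(n)/s$ rounds, with probability tending to $1$ as $n$ grows \cite[Theorem 9]{BGH}.

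Most of the work lies in the last statement. The set of active nodes can shrink as well as grow, so the original proof shows in turn that it reaches logarithmic size, that it then reaches linear size, and that it stays there. Each phase has its own threshold and its own application of Azuma's inequality.

Our contribution is a proof without phases, thresholds or concentration estimates. We split each call into an \emph{emission} and a \emph{delivery}, and let $Z$ count the active nodes and the messages in transit. In expectation, the emissions of a round multiply $1/Z$ by at most $e^{-s/2}$, and each delivery multiplies it by at most $e^{1/n}$. At the end of a round $1/Z$ is at least $1/n$, so many rounds force many deliveries. This is the whole argument. It holds for all $n$, so $s$ may depend on $n$, and one more line bounds the time until every node is informed. The same splitting of calls gives the privacy bound by a reflection. Table~\ref{tab} lists the results.

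\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
 & Guarantee & Proved in\\ \hline
Privacy, $s=1$ & $\delta\to1$ as $n\to\infty$ & Theorem~\ref{thm:push}\\
Privacy, $s=0$ & $\delta=q$, within $1/n$ of any protocol & Theorems~\ref{thm:zero}, \ref{thm:limit}\\
Privacy, $0<s<1$ & $\delta=q/(1-s(1-q))$ & Theorem~\ref{thm:privacy}\\ \hline
At most $m$ messages in $t$ rounds & probability $\le n\,e^{m/n-st/2}$ & Theorem~\ref{thm:speed}\\
A node uninformed after $t$ rounds & probability $\le n^2e^{-st/2}$ & Theorem~\ref{thm:speed}
\end{tabular}
\caption{Privacy and speed of muted gossip, with $\delta$ given for $\epsilon=0$. Theorems~\ref{thm:privacy} and~\ref{thm:speed} contain the main result of \cite{BGH}.}
\label{tab}
\end{table}

After reviewing earlier work and the model, we treat the two extreme values of $s$ in Section~\ref{sec:extreme}. The main result is proved in Section~\ref{sec:main}, which uses only the definitions. Two appendices concern the statements of \cite{BGH}: the first explains how termination has to be understood, and the second shows that the choice $s=0$ is not exactly optimal among all protocols.

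\section{Background and Related Work}

\subsection{Speed of Gossip}

The case $s=1$ is the push protocol, whose spreading time was determined by Frieze and Grimmett \cite{FG} and Pittel \cite{Pittel}. General methods for such processes are due to Doerr and Kostrygin \cite{DK} and to Out, Rivera, Sauerwald and Sylvester \cite{ORSS}. For push they give sharper constants than ours. They analyze the early and late rounds separately, and they follow a set that never loses a node, unlike the active set here. The only earlier proof of \cite[Theorem 9]{BGH} that we know is the original one, which adapts an argument of Sanghavi, Hajek and Massouli\'e \cite{SHM}.

The closest relative of muted gossip is the coalescing-branching random walk, or cobra walk \cite{DPRR}. Cooper, Radzik and Rivera \cite{CRR} prove that it covers expanders in logarithmic time for any constant branching factor above $1$. They pass to a dual epidemic, which they also analyze in three phases.

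Our supermartingale is the exponential of a counter divided by a potential. We borrow this form from the analysis of approximate majority by Angluin, Aspnes and Eisenstat \cite{AAE}. What we add is the choice of potential. Once messages in transit are counted, growth and collisions occur in different moves, and each obeys a bound that is valid in every state.

\subsection{Privacy of the Source}

The model and the privacy guarantees below are those of \cite{BGH}. General graphs were studied afterwards by Jin, Huang and Dai \cite{JHD} and by Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych \cite{GKKPV}. The latter paper bounds the privacy loss of cobra walks and muted gossip through a spectral analysis of killed random walks, and establishes a privacy--speed trade-off for cobra walks. The lower bounds in \cite{BGH,GKKPV}, like ours, come from accusing the first sender that the adversary sees. This attack already appears in the analysis of Crowds by Reiter and Rubin \cite{RR}. Our coupling is an instance of the classical reflection method \cite{LR}.

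\section{A Model of Muted Gossip}

\subsection{Executions and Outputs}

The nodes are $0,\dots,n-1$, and logarithms are natural. Initially, the source is the only informed node and the only member of the set $A$ of \emph{active} nodes. There are two kinds of \emph{moves}, each using fresh randomness.
\begin{itemize}
\item \textbf{Emission.} An active node puts a message in transit. It stays in $A$ with probability $s$, and otherwise leaves $A$ (it \emph{mutes}).
\item \textbf{Delivery.} A message in transit reaches a node drawn uniformly among all $n$ nodes. This node becomes informed and active, if it was not already.
\end{itemize}
A \emph{step} of muted gossip is an emission by a uniformly chosen active node, followed by the delivery of its message. This is Algorithm~1 of \cite{BGH}.

The \emph{synchronous version} proceeds in rounds. Each node that is active at the start of a round emits once, and all these messages are delivered within the round. We allow any order of the moves, fixed at the start of the round, in which each message is emitted before it is delivered. The nodes may thus act simultaneously or one after another.

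A set $\cC$ of $f$ nodes is \emph{curious}, where $1\le f\le n-2$, and $q=f/n$. The set $\cH$ of the other, \emph{honest}, nodes contains the source. We label the nodes so that $0,1\in\cH$. A message is \emph{observed} if its recipient is curious. The \emph{output} is the ordered list of the pairs (sender, recipient) of observed messages, without their times.

We let the execution continue after all nodes are informed. The proofs of \cite{BGH} do so implicitly, since they take $A$ to be the entire state and count $Cn\log n$ messages for arbitrary $C$. Appendix~\ref{app:stop} shows that the exact privacy bound requires this convention, and that halting adds at most $2/(n-1)$ to it.

\subsection{Privacy Definitions}

For a measurable set $E$ of outputs, let $p_i(E)$ be its probability when the source is $i$. For $\epsilon,\delta\ge0$, a protocol is \emph{$(\epsilon,\delta)$-differentially private} (DP) if
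\[
p_i(E)\le e^\epsilon p_j(E)+\delta\qquad\text{for all $E$ and all } i,j\in\cH .
\]
It has \emph{$c$-prediction uncertainty} if
\[
\sum_{j\in\cH\setminus\{i\}}p_j(E)\ge c\,p_i(E)\qquad\text{for all $E$ and all } i\in\cH .
\]
By Bayes' rule, the second condition says that under a uniform prior on $\cH$, the posterior odds against any given node are at least $c$.

\section{The Two Extreme Cases}
\label{sec:extreme}

This section provides the benchmarks for the trade-off. It corresponds to Theorems 4 and 5 of \cite{BGH}, and the distinguishing events are taken from there.

\subsection{Never Muting Reveals the Source}

\begin{theorem}
\label{thm:push}
Fix $q$ and $\epsilon<\infty$. If muted gossip with $s=1$ is $(\epsilon,\delta)$-DP for arbitrarily large $n$, then $\delta\ge1$.
\end{theorem}

\begin{proof}
Let $E$ be the event that node $0$ sends one of the first $r$ observed messages. From source $0$, step $t$ is an observed message of node $0$ with probability at least $q/t$, whatever the past. So $p_0(E)\ge1-\prod_{t=1}^r(1-q/t)\ge1-r^{-q}$. From source $1$, the event $E$ requires that one of the first $r$ messages delivered in $\cC\cup\{0\}$ go to $0$. So $p_1(E)\le r/(f+1)$. Hence $\delta\ge1-r^{-q}-e^\epsilon r/(f+1)$. Let $n\to\infty$, and then $r\to\infty$.
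\end{proof}

\subsection{Always Muting is Almost Optimal}

\begin{theorem}
\label{thm:zero}
For every $\epsilon\ge0$, muted gossip with $s=0$ is $(\epsilon,\delta)$-DP with $\delta=\max\{0,(f+1-e^\epsilon)/n\}$. It has prediction uncertainty $c=\frac n{f+1}-1$.
\end{theorem}

\begin{proof}
Let $\nu_i$ be the law of the output from source $i$, given that the first message is observed. An unobserved first message restarts the protocol from its recipient, so $np_i=f\nu_i+\sum_{j\in\cH}p_j$. Summing over $i\in\cH$ gives $\sum_jp_j=\sum_j\nu_j$, and therefore
\[
np_i=f\nu_i+\sum_{j\in\cH}\nu_j .
\]
Dropping nonpositive terms, we get $n(p_i-e^\epsilon p_j)\le(f+1-e^\epsilon)\nu_i$ for $j\ne i$. This gives $\delta$. Taking $e^\epsilon=f+1$ shows that $p_j\ge p_i/(f+1)$, and summing over $j\ne i$ gives $c$.
\end{proof}

By a \emph{gossip protocol} we mean any rule for choosing which informed node sends next, with independent uniform recipients, that almost surely informs every node. Let $F$ be the sender of the first observed message. It is honest, because a curious node must receive a message before it can send one.

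\begin{theorem}
\label{thm:limit}
Suppose that a gossip protocol is $(\epsilon,\delta)$-DP and has $c$-prediction uncertainty. If $p_i(F=i)\ge\rho>0$ for all $i\in\cH$, then
\[
\delta\ge\rho-e^\epsilon\,\frac{1-\rho}{n-f-1}\qquad\text{and}\qquad c\le\frac{1-\rho}{\rho}.
\]
One can always take $\rho=\frac f{n-1}$, which gives $\delta\ge\frac{f-e^\epsilon}{n-1}$ and $c\le\frac{n-1}f-1$.
\end{theorem}

\begin{proof}
The rows of the square matrix $(p_j(F=i))_{j,i\in\cH}$ sum to $1$, so some column $i$ sums to at most $1$. For $E=\{F=i\}$ we then have $p_i(E)\ge\rho$ and $\sum_{j\ne i}p_j(E)\le1-\rho$. This bounds $c$, and the smallest of the $n-f-1$ terms of the sum bounds $\delta$. Finally, the first message to reach a node other than the source is sent by the source, and it is observed with probability $f/(n-1)$.
\end{proof}

Thus no protocol improves the value of $\delta$ in Theorem~\ref{thm:zero} by more than $1/n$.

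\begin{remark}[Exact optimality]
Theorem 5 of \cite{BGH} states that no improvement at all is possible. Its proof uses the following property: given that the first message is unobserved, $F$ is at least as likely to be the source as to be any other given node. For protocols with this property one can take $\rho=q+\frac{1-q}{n-f}=\frac{f+1}n$, and Theorem~\ref{thm:limit} then matches Theorem~\ref{thm:zero} exactly. For arbitrary protocols the statement is false, and Theorem~\ref{thm:limit} is sharp (Appendix~\ref{app:opt}).
\end{remark}

\section{Privacy Together with Speed}
\label{sec:main}

We now prove the main result, beginning with privacy.

\subsection{Privacy Guarantees}

As in \cite{BGH}, $\delta$ is the probability that the source is observed before it first mutes. A reflection shows that on all other executions two sources produce the very same output.

\begin{theorem}[Privacy]
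\label{thm:privacy}
For $0<s<1$ and every integer $r\ge1$, muted gossip is $(0,\delta_s)$-DP, where
\[
\delta_s=1-(1-s)\sum_{k\ge0}s^k(1-q)^{k+1}=\frac{q}{1-s(1-q)}\le1-(1-s^r)(1-q)^r .
\]
It has prediction uncertainty $c=(1-\frac{f+1}n)(1-s)$.
\end{theorem}

\begin{proof}
By symmetry it suffices to compare the sources $0$ and $1$. Run the protocol from source $0$, and let $\theta$ be the first move after which $A$ contains both or neither of $0$ and $1$. A move changes $A$ by at most one node, so $A\cap\{0,1\}=\{0\}$ until move $\theta$ is made. In particular, $\theta$ comes no later than the emission at which $0$ first mutes.

Exchange the names $0$ and $1$ in all moves up to and including $\theta$, and leave the later moves unchanged. The result is distributed as an execution from source $1$. Indeed, the rules treat all names alike, the law of the future moves depends only on $A$ and on the kind of move that is due, and the exchange fixes $A$ just after $\theta$.

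The exchange fixes every curious node, and node $1$ emits nothing up to $\theta$ in the original execution. So the two outputs coincide if the messages emitted by $0$, up to and including the one at which it first mutes, are all unobserved. The probability that there are exactly $k+1$ such messages and that none is observed is $(1-s)s^k(1-q)^{k+1}$. Summing over $k$ gives $|p_0(E)-p_1(E)|\le\delta_s$. The terms with $k<r$ already sum to at least $(1-s^r)(1-q)^r$.

For prediction uncertainty we repeat the argument of \cite{BGH}. Let $i\ne j$ be honest. From source $j$, with probability $(1-s)/n$, the first step mutes $j$ and reaches $i$. Nothing is then observed and $A=\{i\}$, so $p_j(E)\ge\frac{1-s}n\,p_i(E)$. Sum over the $n-f-1$ choices of $j$.
\end{proof}

\subsection{Spreading Time}

After $t$ rounds of the synchronous version, let $X_t$ be the number of active nodes, $U_t$ the number of uninformed nodes, and $N_t=X_0+\dots+X_{t-1}$ the number of messages sent.

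\begin{theorem}[Speed]
\label{thm:speed}
For all $n\ge2$, $0<s\le1$, $m\ge0$ and all integers $t\ge0$,
\[
p(N_t\le m)\le n\,e^{m/n-st/2}\qquad\text{and}\qquad p(U_t\ge1)\le n^2e^{-st/2}.
\]
In particular, for every $C\ge1$, at least $Cn\log n$ messages are sent within $6C\log(n)/s$ rounds with probability at least $1-2n^{1-2C}$. All nodes are informed within $6\log(n)/s$ rounds with probability at least $1-2/n$.
\end{theorem}

\begin{proof}
Let $Z\ge1$ be the number of active nodes plus the number of messages in transit. Consider a move in a round that starts with $k$ active nodes. A prime denotes the value after the move, and expectations are conditional on everything before it.

An emission raises $Z$ by one with probability $s$, and otherwise leaves it unchanged. Deliveries never raise $Z$, so $Z\le2k-1$ before each of the $k$ emissions. Thus
\begin{equation}
\label{eq:emit}
\E\Big[\frac1{Z'}\Big]=\frac1Z\Big(1-\frac s{Z+1}\Big)\le\frac{e^{-s/(2k)}}{Z}.
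\end{equation}
A delivery lowers $Z$ by one if the recipient is active, and otherwise leaves it unchanged. The message being delivered is counted in $Z$, so $|A|\le Z-1$. Thus
\begin{equation}
\label{eq:deliver}
\E\Big[\frac1{Z'}\Big]=\frac1Z+\frac{|A|}{n\,Z(Z-1)}\le\frac{1+1/n}{Z},
\end{equation}
where the term containing $|A|$ is absent if $A$ is empty.

The round has $k$ moves of each kind, so it multiplies $1/Z$ by at most $e^{k/n-s/2}$ in expectation. It also adds $k$ to the number of messages sent. Since $Z=X_t$ between rounds, each round multiplies $e^{-N_t/n}/X_t$ by at most $e^{-s/2}$ in expectation. This quantity starts at $1$, and $X_t\le n$, so
\[
\E\big[e^{-N_t/n}\big]\le n\,e^{-st/2}.
\]
Markov's inequality gives the first bound.

For the second bound, let $U$ be the current number of uninformed nodes. Emissions do not change $U$. A delivery lowers it by one with probability $U/n$, and in that case $Z'=Z$. By \eqref{eq:deliver}, a delivery therefore satisfies
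\begin{equation}
\label{eq:ratio}
\E\Big[\frac{U'}{Z'}\Big]=U\,\E\Big[\frac1{Z'}\Big]-\frac U{nZ}\le\frac UZ .
\end{equation}
Together with \eqref{eq:emit}, this yields $\E[U_t/X_t]\le n\,e^{-st/2}$. Hence $p(U_t\ge1)\le\E[U_t]\le n^2e^{-st/2}$.

For the last two claims take $t=\lfloor6C\log(n)/s\rfloor$, for which $e^{-st/2}\le e^{1/2}n^{-3C}\le2n^{-3C}$. Use $m=Cn\log n$ in the first bound and $C=1$ in the second.
\end{proof}

The failure probability $2n^{1-2C}$ is below any prescribed $\eta>0$ once $n>2/\eta$, so Theorem~\ref{thm:speed} contains \cite[Theorem 9]{BGH}.

The trade-off can now be read off. For constant $q$ and constant $0<s\le1/2$, muted gossip has $\delta_s\le2q$ and informs every node in $\mathcal O(\log n)$ rounds. Both orders are optimal. Every $(0,\delta)$-DP protocol has $\delta\ge q-1/n$ by Theorem~\ref{thm:limit}, and with one call per node and round the informed set at most doubles in a round.

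\begin{remark}[The asynchronous version]
Let each active node call at the rings of a Poisson clock of rate $1$, so that the sequence of steps is the one studied in Theorem~\ref{thm:privacy}. With $k$ active nodes, steps occur at rate $k$. By the equality in \eqref{eq:emit} and by \eqref{eq:ratio}, a step multiplies $U/Z$ by at most $1-s/(k+1)$ in expectation. Since $k/(k+1)\ge1/2$, the forward equation of this finite Markov chain gives $\frac{d}{dt}\E[U_t/X_t]\le-\frac s2\E[U_t/X_t]$. Hence $p(U_t\ge1)\le n^2e^{-st/2}$ in continuous time too. An extension of this kind is only sketched in \cite{BGH}.
\end{remark}

\section{Concluding Remarks}

Both halves of the trade-off become short once a call is split into two moves. For privacy, the active set then changes one node at a time, so it is symmetric in two candidate sources at some point no later than the first muting. For speed, a collision is more likely when many nodes are active but changes $1/Z$ by proportionally less, and the two effects cancel in \eqref{eq:deliver}. This cancellation is what removes the phases. It relies on uniform recipients, and we do not know whether a weighted count achieves the same on expanders.

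\appendix

\section{The Effect of Termination}
\label{app:stop}

The pseudocode in \cite{BGH} halts as soon as every node is informed. Suppose that the output is cut off at that moment.

\paragraph{Halting costs at most $2/(n-1)$.}
In the coupling of Theorem~\ref{thm:privacy}, let $\tau$ be the first step by which every node outside $\{0,1\}$ has received a message. It is the same in both executions. The execution from source $0$ halts at $\tau$ unless $1$ is the last of the other $n-1$ nodes to be reached. Recipients are independent and uniform, so this exception has probability $1/(n-1)$. The same holds with $0$ and $1$ exchanged. The halted protocol is therefore $(0,\delta_s+\frac2{n-1})$-DP.

\paragraph{Some cost is unavoidable.}
Take $s=0$ and suppose that $0,1,2$ are honest. Let $B$ be the set of outputs with $F=2$ in which every node other than $1$ appears before the last entry. Then $p_0(B)>0$, because the walk may avoid node $1$ for arbitrarily long. But $p_1(B)=0$, because the protocol would have halted before the last entry. Halting does not affect $F$, so $p_0(F=0)-p_1(F=0)=q$ by the proof of Theorem~\ref{thm:zero}. For $E=\{F=0\}\cup B$ we obtain $p_0(E)-p_1(E)>q$.

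The number of steps before halting is almost surely finite and depends only on the source and the recipients. As $s\to0$, the probability that every emission mutes therefore tends to $1$, and the output laws converge in total variation to those for $s=0$. Since $\delta_s\to q$, the halted protocol is not $(0,\delta_s)$-DP for sufficiently small $s>0$.

\section{Protocols More Private than Always Muting}
\label{app:opt}

Both protocols below terminate almost surely with every node informed, and use only calls to uniform recipients. They are thus gossip protocols in the sense of \cite[Definition 1]{BGH}.

\paragraph{Theorem~\ref{thm:limit} is sharp.}
The source calls until it reaches another node. If that node is honest, it calls until it reaches a curious node. The first curious node reached then calls until it has itself reached all $n$ nodes. Here $F$ is the source with probability $f/(n-1)$, and is each other honest node with probability $1/(n-1)$. The rest of the output is independent of both $F$ and the source. The computation of Theorem~\ref{thm:zero}, with $f-1$ and $n-1$ in place of $f$ and $n$, gives
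\[
\delta=\max\Big\{0,\frac{f-e^\epsilon}{n-1}\Big\}\qquad\text{and}\qquad c=\frac{n-1}f-1 .
\]
At $\epsilon=0$ this is $\delta=(f-1)/(n-1)<q$.

\paragraph{An example that does not know the curious nodes.}
Let $n=3$ and $f=1$. The source $x$ calls until it reaches another node $y$. With $z$ the third node, this fixes the cyclic order $x\to y\to z\to x$. In a \emph{turn}, a node calls until it reaches its successor, which takes the next turn. The protocol plays $L$ turns, starting from $y$, where $L$ is independent and uniform in $\{1,\dots,M\}$.

Each of the two cyclic orders has probability $1/2$, whichever node is the source. Given the order, the curious node plays the role of $y$ for one honest source and of $z$ for the other. In both cases the output begins with a single message from its predecessor. It continues with what the curious node receives during $L$ turns in the first case and $L-1$ turns in the second, starting with its own turn. The laws of $L$ and $L-1$ are at total variation distance $1/M$. So the protocol is $(0,1/M)$-DP wherever the curious node is, and $1/M<q=1/3$ for $M\ge4$.

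\end{document}
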